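# The Overlap Cost of Gaussian Confounder Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic neural networks for causal inference replace a missing confounder by a function of the treatment plus Gaussian noise. We ask how much overlap this replacement must destroy when the networks and the latent dimension are unrestricted. Suppose the true confounder changes each treatment probability by a factor within $1\pm\varepsilon$, so that it carries at most $\varepsilon^2$ nats of information about the treatment. If it has $N$ states, a Gaussian substitute that satisfies strong ignorability must carry $\Theta(\varepsilon^2N/\log N)$ nats in the worst case. For $k$ equally likely treatments, the worst case is $\log k-\Theta(\sqrt{\log k})$, nearly the whole entropy of the treatment, and we determine the second-order constant. In a simple latent class model with $m$ binary causes, every valid Gaussian substitute has average overlap $\exp\{-\Omega(m/\log m)\}$. For every finite model and fixed accuracy, Gaussian noise improves on deterministic substitute confounders by at most a factor of order $\log N$. In contrast, for small $\varepsilon$ and nondegenerate outcomes, the observed law and all counterfactual means can be reproduced exactly with $O(\varepsilon^2)$ nats.

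## 1 Introduction

Adjusting for a variable $Z$ recovers causal effects from observational data when two conditions hold (Rosenbaum & Rubin, 1983). The first is strong ignorability,

$$A\ \perp\!\!\!\perp\ \{Y(a):a\in\mathcal A\}\ \mid\ Z,\tag{1}$$

where $A$ is the treatment and $Y(a)$ are the potential outcomes. The second is overlap: $Z$ must not reveal too much about $A$. The conditions compete, since $Z=A$ satisfies (1) and has no overlap at all.

This tension is central to methods that construct a substitute for a missing confounder. Wang & Blei (2019) obtain one from a factor model for multiple causes. D'Amour (2019) and Imai & Jiang (2019) objected that overlap fails when the substitute is a function of the treatments. Fang & Liang (2026) propose CI-StoNet, in which the substitute is random:

$$Z=\mu_1(A)+e_z,\qquad Y(a)=\mu_2(Z,a)+e_y.\tag{2}$$

Here $\mu_1,\mu_2$ are neural networks, and $e_z,e_y$ are Gaussian errors independent of each other and of $A$. They assume that the confounder has this form and satisfies overlap, and they appeal to universal approximation for the flexibility of the model. Confounders that are Gaussian given the treatments also appear in sensitivity analysis (Zheng et al., 2025).

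These works do not examine whether a confounder with good overlap can be put in the form (2) and keep it. Quantitative studies of overlap concern observed covariates and their representations (D'Amour et al., 2021; Clivio et al., 2026). In the language of Blackwell (1953), our question is how informative a Gaussian shift experiment must be to dominate a given experiment. The closest result we know is for two hypotheses. There, an experiment with likelihood ratios $1+O(\varepsilon)$ is a randomization of a Gaussian shift of size $O(\varepsilon)$ (Dong et al., 2022). For a binary treatment, therefore, (2) costs essentially nothing.

In this paper, we show that the answer changes with many treatments. Our lower bounds allow all measurable $\mu_1,\mu_2$ and all latent dimensions, so no architecture or training method avoids them. The main idea is to reveal part of the Gaussian noise. By hypercontractivity, the revealed variable determines the whole conditional law of the confounder to good accuracy, which takes far more information than one draw from that law. The findings are as follows.

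(i) **Limited benefit of noise.** At fixed accuracy, a Gaussian substitute can be replaced by a deterministic one at a logarithmic factor in information. This factor is optimal.

(ii) **Sharp loss of overlap.** We find the worst-case cost in terms of the number of confounder states and in terms of the number of treatments. Arbitrarily weak confounding can force the substitute to carry almost all the information in the treatment.

(iii) **Cheap counterfactual means.** Matching means alone has a cost that does not grow with either number. In one model, weak ignorability is compatible with nearly perfect overlap, while strong ignorability forces overlap to vanish.

## 2 Gaussian Imputation of Missing Confounders

### 2.1 The Imputation Cost

Let the treatment $A$ and the true confounder $U$ take finitely many values, each with positive probability, and let $U$ have $N\ge2$ states. The true outcomes are

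$$Y(a)=g(U,a)+e_y,$$

where $e_y\sim \mathcal N(0,\sigma_y^2)$ is independent of $(A,U)$. Write $p_a$ for the law of $U$ given $A=a$. Logarithms are natural, and $\xi$ denotes a standard normal variable with density $\phi$ and distribution function $\Phi$.

**Assumption 1** ($\varepsilon$-overlap). For some $\varepsilon\in(0,1)$ and all $a,u$, we have $|p(a\mid u)/p(a)-1|\le\varepsilon$. Equivalently, $|p_a(u)/p(u)-1|\le\varepsilon$.

This assumption implies $I(A;U)\le\varepsilon^2$.

A *Gaussian imputation with error $\eta$* consists of a dimension $d$, a map $\mu_1:\mathcal A\to\mathbb R^d$ and a Markov kernel $K$ such that

$$Z=\mu_1(A)+e_z,\quad e_z\sim \mathcal N(0,I_d),\quad \hat U\sim K(\cdot\mid Z),\qquad \mathrm{TV}\big(P_{A,\hat U},P_{A,U}\big)\le\eta .$$

It is *exact* if $\eta=0$. Any fixed nonsingular noise covariance reduces to $I_d$ by a linear map. Define the *imputation cost*

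$$\mathcal C_\eta=\inf I(A;Z),$$

with the infimum over all Gaussian imputations with error $\eta$. Mutual information is a lenient measure of poor overlap: if $p(a\mid z)\le\Gamma p(a)$ for all $a,z$, then $I(A;Z)\le\log\Gamma$.

Exact imputation is what strong ignorability demands. Suppose no two response curves $g(u,\cdot)$ differ by a constant. Then $U$ is a function of the differences $Y(a)-Y(a')$, so (1) implies $A\perp\!\!\!\perp U\mid Z$. Hence any $Z$ of the form (2) that satisfies (1) is an exact imputation.

Conversely, an exact imputation gives a model (2) with the true joint law of $(A,\{Y(a)\})$. One takes $\mu_2(Z,a)=g(\hat U,a)$ and implements $K$ with one extra coordinate of pure noise. Under the condition on $g$, then, $\mathcal C_0$ is the infimum of $I(A;Z)$ over all models (2) that reproduce this joint law.

### 2.2 Theoretical Guarantees

All proofs are in Appendix A2.

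#### 2.2.1 Comparison with Deterministic Substitutes

Define $\mathcal D_\eta$ like $\mathcal C_\eta$, but with a deterministic substitute $s(A)$ in place of $Z$. Its information about the treatment is its entropy $H(s(A))$.

**Theorem 1** (Value of Gaussian noise). *For every pair $(A,U)$, every $\eta\ge0$ and every $\delta\in(0,1]$,*

$$\mathcal C_{\eta+\delta}\le\mathcal D_\eta,\qquad \mathcal D_{\eta+\delta}\le 8+\frac{8\log N}{\delta^2}\,\mathcal C_\eta .$$

**Remark 1.** The theorem relates the imputation cost to the entropy needed to quantize the family $\{p_a\}$, which can be much larger than $I(A;U)$. The overlap objection to deterministic substitutes therefore extends to Gaussian ones, up to the factor $\delta^{-2}\log N$. Theorem 3 below shows that this factor has the optimal order.

#### 2.2.2 Worst-case Analysis

For $\varepsilon\in(0,1)$, put $x_\varepsilon=\Phi^{-1}(\varepsilon)$ and

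$$\Psi(\varepsilon)=\mathbb E(\xi-x_\varepsilon)_+=\phi(x_\varepsilon)-(1-\varepsilon)x_\varepsilon .$$

**Theorem 2** (Worst-case cost).

*(i) There are absolute constants $c_1,c_2>0$ such that, for all $N\ge2$ and $\varepsilon\le1/2$,*

$$c_1\frac{\varepsilon^2N}{\log N}\le\sup\mathcal C_0\le c_2\frac{\varepsilon^2N}{\log N}.$$

*The supremum is over all pairs with $\varepsilon$-overlap and at most $N$ confounder states.*

*(ii) Fix $\varepsilon\in(0,1)$. Over all pairs with $\varepsilon$-overlap and $A$ uniform on $k$ values,*

$$\sup\mathcal C_0=\log k-\big(\Psi(\varepsilon)+o(1)\big)\sqrt{2\log k}\qquad(k\to\infty).$$

**Remark 2.** The choice $Z=A$ costs $\log k$. By part (ii), the best Gaussian substitute can be no better to first order, however small the fixed $\varepsilon$ is. The strength of the confounding enters only in the second term.

### 2.3 A Latent Class Example

A large cost already occurs in an elementary model. There are $m$ binary causes, $A\in\{\pm1\}^m$. The confounder $U=(J,B)$ is uniform on $\{1,\dots,m\}\times\{\pm1\}$, and it nudges cause $J$ in direction $B$:

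$$p(a\mid j,b)=2^{-m}(1+\varepsilon b a_j),\qquad Y(a)=\tau(a)+Ba_J+e_y,\tag{3}$$

where $\tau$ is arbitrary. The causes are independent given $U$, as in Wang & Blei (2019), and they are marginally uniform. Assumption 1 holds, and no two response curves differ by a constant.

For an imputation $Z$, define the overlap coefficient

$$\mathrm{ov}(a)=\int\min\{p(z\mid a),p(z)\}\,dz.$$

For the true confounder, the same coefficient equals $1-\varepsilon/2$. Put

$$L=(1-\sqrt\varepsilon)^3\frac{\varepsilon^2m}{4\log(2m)},\qquad R=\frac{\sqrt\varepsilon(1-\sqrt\varepsilon)^2}{4}\,m .$$

**Theorem 3** (Collapse of overlap). *In model (3), the following hold.*

*(i) For all $m$ and $\varepsilon$, $\mathcal C_0\ge L$. For fixed $\varepsilon$ and $m\to\infty$,*

$$\mathcal C_0\le\big(\operatorname{artanh}^2\varepsilon+o(1)\big)\frac{m}{4\log m}.$$

*(ii) For every exact imputation and every $\theta\in(0,1)$, all but a fraction $e^{-\theta R}$ of the treatments satisfy $\mathrm{ov}(a)\le e^{-(1-\theta)L/4}$.*

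*(iii) The order of the cost survives a constant approximation error:*

$$\mathcal D_{\varepsilon/8}\ge \frac m8,\qquad \mathcal C_{\varepsilon/16}\ge\frac{\varepsilon^2(m-64)}{2^{14}\log(2m)}.$$

The two bounds in (i) have the same leading constant as $\varepsilon\to0$.

**Remark 3.** The estimator of Fang & Liang (2026) averages $\mu_2(\cdot,a)$ over the pooled law $p(z)$, while the data constrain $\mu_2(\cdot,a)$ under $p(z\mid a)$. Part (ii) says that these laws are almost disjoint.

To see the consequence, add the indicator of $\{z:p(z\mid a)<p(z)\}$ to $\mu_2(\cdot,a)$ for every $a$. This raises $\mathbb EY(a)$ by at least $1-\mathrm{ov}(a)$. It changes the law of $(A,Z,Y)$ in total variation by at most $\mathbb E\,\mathrm{ov}(A)\le2e^{-L/8}$, by (ii) with $\theta=1/2$ and $R\ge L$. Distinguishing the two models therefore takes $\Omega(e^{L/8})$ observations, even if $\mu_1$ is known and $Z$ is observed.

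**Remark 4.** Additivity of the noise is not the cause. Appendix A1 gives a log-concave additive noise that imputes (3) exactly and keeps $p(a\mid z)/p(a)$ between $(1-\varepsilon)^2$ and $(1-\varepsilon)^{-2}$, for every $m$.

## 3 Gaussian Imputation for Counterfactual Means

Many estimands depend only on the observed law and the means $\mathbb E[Y(a)\mid A=a']$. Examples are the average treatment effect and the effect on the treated. We now ask (2) to reproduce only these.

Let $Q_a$ be the quantile function of $g(U,a)$ given $A=a$, and define

$$\rho_a=\operatorname{Corr}\big(\xi,Q_a(\Phi(\xi))\big),\qquad\rho=\min_a\rho_a,$$

with $\rho_a=1$ if $g(\cdot,a)$ is constant. Thus $\rho_a\in(0,1]$ is the correlation of the noiseless outcome with its normal score.

**Theorem 4** (Matching counterfactual means). *Suppose Assumption 1 holds with $\varepsilon\le\rho^2/48$. Then there is a model (2), with $e_z\sim \mathcal N(0,I_d)$ and measurable $\mu_2$, that has the true law of $(A,Y)$ and the true value of $\mathbb E[Y(a)\mid A=a']$ for all $a,a'$, and that satisfies*

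$$\max_a\|\mu_1(a)\|\le\frac{24\varepsilon}{\rho},\qquad I(A;Z)\le\frac{288\,\varepsilon^2}{\rho^2}.$$

*If $g(\cdot,a)$ takes at most two values, the model also has the true law of $(A,Y(a))$.*

**Remark 5.** In model (3) with $\varepsilon\le0.01$,

$$\rho=\frac{2\phi(\Phi^{-1}((1+\varepsilon)/2))}{\sqrt{1-\varepsilon^2}}\ge0.79.$$

Hence a single Gaussian substitute with $I(A;Z)\le500\varepsilon^2$ reproduces the law of $(A,Y(a))$ for every $a$. This is what the weak ignorability of Imbens (2000) concerns. Reproducing the joint law in (1) costs order $\varepsilon^2m/\log m$.

**Remark 6.** With richer outcomes, even one counterfactual law is expensive. Keep $(A,U)$ as in (3), number the states $u=1,\dots,2m$, and take $g(u,a)=\tau(a)+\Delta u$ with $2\Phi(-\Delta/(2\sigma_y))\le\varepsilon/16$. If a model (2) reproduces the law of $(A,Y(a))$ for one $a$, then rounding $Y(a)$ gives an imputation with error $\varepsilon/16$. Theorem 3(iii) then applies.

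## 4 Conclusion

A Gaussian imputation layer can represent every finite confounder with $\varepsilon$-overlap, but it cannot in general preserve that overlap. Its cost is within a logarithmic factor of the cost of a deterministic substitute, and in the worst case it is nearly the entropy of the treatment. The same layer can be inexpensive when it is used only to represent counterfactual means.

The results have limitations. First, they concern what the model can represent. They neither contradict theorems that assume (2) nor show that the causal effect is identified from data. Second, the upper bounds use measurable outcome maps and do not control network size. Third, we do not treat proxies or noise covariances that depend on the treatment. Finally, the leading constant in Theorem 3(i) is determined only in the limit of small $\varepsilon$.

## References

- Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*
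- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
- Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.
- D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. *AISTATS.*
- D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *J. Econometrics.*
- Dong, J., Roth, A. and Su, W. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B.*
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*
- Fang, Y. and Liang, F. (2026). Stochastic neural networks for causal inference with missing confounders. *ICLR*; arXiv:2603.01230.
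- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory.*
- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC.*
- Imai, K. and Jiang, Z. (2019). Comment: The challenges of multiple causes. *JASA.*
- Imbens, G. (2000). The role of the propensity score in estimating dose-response functions. *Biometrika.*
- Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory.*
- Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*
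- Rosenbaum, P. and Rubin, D. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika.*
- Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *J. Priv. Confid.*
- Wang, Y. and Blei, D. (2019). The blessings of multiple causes. *JASA.*
- Zheng, J., D'Amour, A. and Franks, A. (2025). Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. *JMLR.*

# Appendix

## A1 Supplementary Example

We verify Remark 4, using the sup-norm noise of Hardt & Talwar (2010) and Steinke & Ullman (2016). Let $Z=\lambda A+e$, where $\lambda=-\log(1-\varepsilon)$ and $e$ has density proportional to $\exp(-\|e\|_\infty)$. The triangle inequality gives $p(z\mid a)/p(z\mid a')\le (1-\varepsilon)^{-2}$, which implies the stated overlap.

Let $\hat J$ maximize $|Z_j|$, and let $\hat B=\operatorname{sign}Z_{\hat J}$. By symmetry, it suffices to show that $\hat B$ has mean $\varepsilon$ when $A=(1,\dots,1)$.

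The noise can be generated by drawing $T\sim\mathrm{Gamma}(m+1,1)$ and then a uniform point of $[-T,T]^m$. Given $T$, the event $\|Z\|_\infty\le T-\lambda$ has probability $(1-\lambda/T)_+^m$. On this event $Z$ is symmetric, and off it $\hat B=1$. The mean of $\hat B$ is therefore

$$1-\int_\lambda^\infty\frac{(r-\lambda)^m\exp(-r)}{m!}\,dr=1-\exp(-\lambda)=\varepsilon .$$

## A2 Theoretical Proofs

We first state the results we borrow and prove a lemma that underlies all the lower bounds. The theorems are then proved in order.

### A2.1 Splitting the Imputation Noise

Let $G$ be a standard Gaussian vector with law $\gamma$.

**(T1)** (Guo et al., 2005) If $X$ is square integrable and independent of $G$, then $s\mapsto I(X;\sqrt sX+G)$ is concave on $[0,\infty)$ and vanishes at $0$.

**(T2)** (Nelson, 1973; Gross, 1975) For $t\in(0,1)$, let $P_tf(x)=\mathbb Ef(\sqrt t\,x+\sqrt{1-t}\,G)$. For bounded $f\ge0$,

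$$\|P_tf\|_{L^2(\gamma)}\le\|f\|_{L^{1+t}(\gamma)},\qquad \operatorname{Ent}(P_tf)\le t\operatorname{Ent}(f),$$

where $\operatorname{Ent}(f)=\mathbb E_\gamma [f\log f]-\mathbb E_\gamma f\,\log\mathbb E_\gamma f$.

**(T3)** (Li & El Gamal, 2018) If $I=I(A;W)<\infty$, the pair can be realized as $W=w(A,\Omega)$, with $\Omega$ independent of $A$ and, in bits, $H(W\mid\Omega)\le I+\log_2(I+1)+4$. In nats, this implies $H(W\mid\Omega)\le2I+4$.

**(T4)** (Ehrhard, 1983) For convex sets $B_0,B_1$ of positive measure and $\theta\in(0,1)$,

$$\Phi^{-1}\big(\gamma((1-\theta)B_0+\theta B_1)\big)\ge(1-\theta)\Phi^{-1}(\gamma(B_0))+\theta\,\Phi^{-1}(\gamma(B_1)).$$

**(T5)** (Chen, 2023, Theorem 1) If $V$ is convex and Lipschitz, then $\lambda\mapsto\lambda^{-1}\log\mathbb Ee^{\lambda V(G)}$, with value $\mathbb EV(G)$ at $0$, is convex.

We also use the elementary bound $I(A;Z)\le\mathbb E\,\mathrm{KL}(P_{Z\mid A}\|Q)$, valid for every law $Q$. Taking $Q=\mathcal N(z_0,I_d)$ gives

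$$I(A;Z)\le\tfrac12\mathbb E\|\mu_1(A)-z_0\|^2.\tag{A1}$$

Given a Gaussian imputation and $t\in(0,1)$, write $e_z=\sqrt t\,G_1+\sqrt{1-t}\,G_2$ with independent standard Gaussian vectors. Define

$$W=\mu_1(A)+\sqrt t\,G_1,\qquad q_w(u)=\mathbb E\,K(u\mid w+\sqrt{1-t}\,G_2).$$

Let $\hat p_a$ be the law of $\hat U$ given $A=a$, so that $\mathbb E[q_W\mid A=a]=\hat p_a$.

**Lemma A1** (Noise splitting). *For every law of $A$, we have $I(A;W)\le I(A;Z)/t$. Moreover, for every $a$,*

$$\mathbb E[\mathrm{KL}(q_W\|\hat p_a)\mid A=a]\le t\log N,\qquad \mathbb E[\|q_W\|_2^2\mid A=a]\le\big(\max_u\hat p_a(u)\big)^{(1-t)/2}.$$

*Proof.* The first claim is (T1) with $X=\mu_1(A)$, comparing $s=1$ and $s=1/t$.

Fix $a$ and put $f_u(x)=K(u\mid\mu_1(a)+x)\in[0,1]$. Then $\mathbb E_\gamma f_u=\hat p_a(u)$, and given $A=a$ we have $q_W(u)=P_tf_u(G_1)$. Since $f_u\log f_u\le0$, (T2) gives

$$\mathbb E[\mathrm{KL}(q_W\|\hat p_a)\mid A=a]=\sum_u\operatorname{Ent}(P_tf_u)\le t\sum_u\operatorname{Ent}(f_u)\le tH(\hat p_a)\le t\log N.$$

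Since $f_u^{1+t}\le f_u$, (T2) also gives $\|P_tf_u\|_2^2\le\hat p_a(u)^{2/(1+t)}$. Sum over $u$ and use $2/(1+t)\ge1+(1-t)/2$. ∎

### A2.2 Proof of Theorem 1

Given a deterministic substitute $s(A)$ with error $\eta$, let $\mu_1(a)$ be a large multiple of the basis vector indexed by $s(a)$. Then $s(A)$ can be decoded from $Z$ with error probability at most $\delta$, and $I(A;Z)\le H(s(A))$. This proves the first inequality.

For the second, take a Gaussian imputation with error $\eta$ and set $t=\delta^2/(2\log N)<1$. Lemma A1 and Pinsker's inequality give $\mathbb E\,\mathrm{TV}(q_W,\hat p_A)\le\delta/2$. Write $W=w(A,\Omega)$ as in (T3). The function

$$\omega\mapsto\frac{H(w(A,\omega))}{2I(A;W)+4}+\frac{\mathbb E\,\mathrm{TV}(q_{w(A,\omega)},\hat p_A)}{\delta/2}$$

has mean at most $2$, so it is at most $2$ at some $\omega$. For this $\omega$, the substitute $s(A)=w(A,\omega)$ with kernel $q$ has error at most $\eta+\delta$. Its entropy is at most $4I(A;W)+8\le4I(A;Z)/t+8$. ∎

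### A2.3 Proof of Theorem 2

**Part (i).** The lower bound is Theorem 3(i) with $m=\lfloor N/2\rfloor$, proved independently in Section A2.4.

For the upper bound, order the states so that $p(1)\le\dots\le p(N)$. For $u<N$, define

$$y_u(a)=\log\frac{p_a(u)}{\sum_{v>u}p_a(v)},\qquad y_u=\log\frac{p(u)}{\sum_{v>u}p(v)}.$$

Then $y_u\le-\log(N-u)$ and $|y_u(a)-y_u|\le\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$.

Let $\Lambda(x)=\log(\Phi(x)/\Phi(-x))$, and let the $u$th coordinate of $\mu_1(a)\in\mathbb R^{N-1}$ be $\Lambda^{-1}(y_u(a))$. Let $\hat U$ be the first $u$ with $Z_u>0$, or $N$ if there is none. Given $A=a$, the coordinates of $Z$ are independent, and $Z_u>0$ has probability $p_a(u)/\sum_{v\ge u}p_a(v)$. The imputation is therefore exact.

The derivative $\Lambda'$ is positive and continuous, with $\Lambda'(x)\sim|x|$ and $|\Lambda(x)|\sim x^2/2$ as $|x|\to\infty$. Hence $(\Lambda^{-1})'(y)\lesssim(1+|y|)^{-1/2}$. Every $y$ between $y_u$ and $y_u(a)$ satisfies $y\le3/2-\log(N-u)$, so $1+|y|\gtrsim\log(N-u+1)$. Applying (A1) with $z_0=(\Lambda^{-1}(y_u))_u$ gives

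$$I(A;Z)\lesssim\varepsilon^2\sum_{j=1}^{N-1}\frac1{\log(j+1)}\lesssim\frac{\varepsilon^2N}{\log N}.$$

**Part (ii).** Put $r_k=\sqrt{2\log k}$. The use of a semigroup in a second-order converse is in the spirit of Liu et al. (2020).

**Step 1 (upper bound).** Let $\mu_1(a)$ be $r$ times the $a$th basis vector of $\mathbb R^k$, and let $\hat A=\arg\max_aZ_a$. By symmetry,

$$P(\hat A=a'\mid A=a)=\beta\mathbf 1\{a'=a\}+(1-\beta)/k,$$

where $\beta$ runs continuously from $0$ to $1$ as $r$ grows. Choose $r$ so that $\beta=\varepsilon$, and set

$$K(u\mid Z)=p(u)+\big(p_{\hat A}(u)-p(u)\big)/\varepsilon .$$

This is a probability vector by Assumption 1. Its mean given $A=a$ is $p_a$, so the imputation is exact.

Let $M$ be the maximum of the $k-1$ coordinates other than $Z_A=r+\xi$. Then $M-r_k\to0$ in probability. Since $P(r+\xi>M)\to\varepsilon$, we have $r-r_k\to x_\varepsilon$. As $p(a\mid z)\propto e^{rz_a}$, Fatou's lemma gives

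$$H(A\mid Z)=\mathbb E\log\sum_ae^{r(Z_a-Z_A)}\ge r\,\mathbb E(M-r-\xi)_+\ge(\Psi(\varepsilon)-o(1))\,r_k .$$

This proves the upper bound.

**Step 2 (a hard model).** Fix $\delta\in(0,\varepsilon/4)$, and put $\ell=\lceil8\delta^{-2}\log(2k^2)\rceil$ and $\alpha=\delta^2/(5\ell)$. Draw independent uniform vectors $c(a)\in\{\pm1\}^k$, one for each treatment. Define a confounder with $2k$ states by

$$p_a(j,b)=\frac{1+(\varepsilon-\delta)\,b\,c_j(a)}{2k}.$$

With probability tending to one, all the averages $k^{-1}\sum_ac_j(a)$ have absolute value at most $k^{-1/3}$. Assumption 1 then holds for large $k$.

For a set $S$ of $\ell$ treatments, call $j$ *bad* if $|\sum_{a\in S}c_j(a)|>\delta\ell/2$. By Hoeffding's inequality, this has probability at most $k^{-2}$, independently over $j$. The probability that some $S$ has more than $\ell$ bad indices is at most $k^\ell k^{\ell+1}k^{-2(\ell+1)}=1/k$. Fix vectors $c(a)$ for which no $S$ does and Assumption 1 holds.

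If $\|y\|_1\le1$ and $\|y\|_2^2\le\alpha$, then every $S$ of size $\ell$ satisfies

$$\sum_{a\in S}\langle c(a),y\rangle\le\delta\ell/2+\ell\sqrt{\ell\alpha}<\delta\ell .$$

Thus, for any such $y$, fewer than $\ell$ treatments have $\langle c(a),y\rangle\ge\delta$.

**Step 3 (list decoding).** Take any exact imputation of this model. Choose $t$ so that $k^{-(1-t)/2}=\delta\alpha$, which gives $1-t=O(\log\log k/\log k)$. Put $y_j(w)=q_w(j,1)-q_w(j,-1)$. Define

$$\mathcal L(w)=\{a:\langle c(a),y(w)\rangle\ge\delta\}$$

if $\|y(w)\|_2^2\le\alpha$, and $\mathcal L(w)=\emptyset$ otherwise. By Step 2, $|\mathcal L(w)|<\ell$.

Given $A=a$, the variable $\langle c(a),y(W)\rangle$ is at most $1$ and has mean $\varepsilon-\delta$. It is therefore at least $\delta$ with probability at least $\varepsilon-2\delta$. Also $\|y(W)\|_2\le\|q_W\|_2$ and $\max_u p_a(u)\le1/k$. Lemma A1 and Markov's inequality bound the conditional probability of $\|y(W)\|_2^2>\alpha$ by $\delta$. Hence

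$$P(a\in\mathcal L(W)\mid A=a)\ge\varepsilon-3\delta .$$

The unconditional probabilities $P(a\in\mathcal L(W))$ sum to at most $\ell$. So all but a fraction $1/\log k$ of the treatments have $P(a\in\mathcal L(W))\le\ell\log k/k$. Call these treatments *typical*.

Let $\iota_a(w)=\log(p(w\mid a)/p(w))$ and

$$L_0=\log\frac{\delta k}{\ell\log k}=\log k-O(\log\log k).$$

For typical $a$,

$$P(a\in\mathcal L(W),\ \iota_a<L_0\mid A=a)\le e^{L_0}P(a\in\mathcal L(W))\le\delta.$$

It follows that

$$P(\iota_a\ge L_0\mid A=a)\ge\Phi(x'),\qquad x'=\Phi^{-1}(\varepsilon-4\delta).\tag{A2}$$

**Step 4 (the second-order term).** A change of measure gives $P(\iota_a<y\mid A=a)\le e^y$ for every real $y$. In particular, $P(\iota_a\ge-\log k\mid A=a)\ge1-1/k$.

The function $-\iota_a$ is a log-sum-exp of affine functions, so $\iota_a$ is concave. Apply (T4) to its superlevel sets at $L_0$ and $-\log k$, using (A2). For typical $a$ and $0\le v\le L_0+\log k$, we obtain

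$$P(\iota_a<L_0-v\mid A=a)\le\Phi(-x'-v/r'),\qquad r'=\frac{L_0+\log k}{\Phi^{-1}(1-1/k)-x'}=(1+o(1))\,r_k .$$

Integrate over $v$, using the bound $e^{L_0-v}$ beyond this range. This gives

$$\mathbb E[\iota_a\mid A=a]\ge L_0-r'\,\Psi(\varepsilon-4\delta)-1/k .$$

For the other treatments, the left side is a KL divergence and hence nonnegative. Averaging over $a$ and applying Lemma A1,

$$I(A;Z)\ge t\,I(A;W)\ge\log k-\big(\Psi(\varepsilon-4\delta)+o(1)\big)r_k,$$

uniformly over exact imputations. Letting $\delta\downarrow0$ completes the proof. ∎

### A2.4 Proof of Theorem 3

In model (3), $p_a(j,b)=(1+\varepsilon ba_j)/(2m)$. We use two elementary inequalities. First, every law $\nu$ on $\{\pm1\}^m$ satisfies

$$\Big\|\int a\,d\nu\Big\|^2\le2\,\mathrm{KL}(\nu\|\mathrm{unif}),\tag{A3}$$

by subadditivity of entropy and Pinsker's inequality in each coordinate.

Second, let $F(x)=(1+x)\log(1+x)-x$ and $\chi(x)=\operatorname{sign}(x)\sqrt{2F(x)}$ for $x\ge-1$. Then

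$$|x-\chi(x)|\le F(x).\tag{A4}$$

For $x\ge0$, the standard bounds $x^2/(2+2x/3)\le F(x)\le x^2/2$ give $\chi\le x\le\chi+2F/3$. For $x=-y\le0$, the series $F=\sum_{n\ge2}y^n/(n(n-1))$ gives $y^2\le2F\le y^2(1+y)$. Hence $y\le\sqrt{2F}\le y+y^2/2\le y+F$.

**Step 1 (a lower bound on every set of treatments).** Take an exact imputation. Set $\kappa=\varepsilon^{3/2}$ and $t=(\kappa-\varepsilon^2)/\log(2m)\in(0,1)$, so that $tR=L$. Since $\mathbb E[q_W\mid A=a]=p_a$, Lemma A1 gives

$$\mathbb E[\mathrm{KL}(q_W\|\mathrm{unif})\mid A=a]=\mathbb E[\mathrm{KL}(q_W\|p_a)\mid A=a]+\mathrm{KL}(p_a\|\mathrm{unif})\le t\log(2m)+\varepsilon^2=\kappa .$$

Put $x_{j,b}=2m\,q_W(j,b)-1$. Then

$$\frac1{2m}\sum_{j,b}F(x_{j,b})=\mathrm{KL}(q_W\|\mathrm{unif}),\qquad \mathbb E\Big[\frac1{2m}\sum_{j,b}ba_jx_{j,b}\ \Big|\ A=a\Big]=\varepsilon .$$

Define $v_j(W)=(\chi(x_{j,1})-\chi(x_{j,-1}))/(2m)$. By (A4) and $\chi^2=2F$, every $a$ satisfies

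$$\mathbb E[\langle a,v(W)\rangle\mid A=a]\ge\varepsilon-\kappa,\qquad\mathbb E[\|v(W)\|^2\mid A=a]\le2\kappa/m .$$

Now condition on $A\in S$, where $S$ contains a fraction $\pi_S>0$ of the cube. A subscript $S$ denotes this conditioning. By Cauchy–Schwarz, and by (A3) applied to the law of $A$ given $W$,

$$(\varepsilon-\kappa)^2\le\frac{2\kappa}m\,\mathbb E_S\big\|\mathbb E_S[A\mid W]\big\|^2\le\frac{4\kappa}m\Big(I_S(A;W)+\log\frac1{\pi_S}\Big).$$

Since $m(\varepsilon-\kappa)^2/(4\kappa)=R$, Lemma A1 yields

$$I_S(A;Z)\ge t\big(R-\log(1/\pi_S)\big).\tag{A5}$$

Taking $S$ to be the whole cube proves $\mathcal C_0\ge L$.

**Step 2 (the upper bound).** Let $Z=\lambda A+e_z$, let $\hat J$ maximize $|Z_j|$, and let $\hat B=\operatorname{sign}Z_{\hat J}$. Given $A=a$, the magnitudes $|Z_j|$ are i.i.d., with a law that does not depend on $a$. Given these magnitudes too, $\operatorname{sign}Z_j$ has mean $a_j\tanh(\lambda|Z_j|)$. Therefore

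$$P(\hat J=j,\hat B=b\mid A=a)=\frac{1+\beta(\lambda)ba_j}{2m},\qquad\beta(\lambda)=\mathbb E\tanh\big(\lambda\max_j|\lambda+\xi_j|\big),$$

where $\xi_1,\dots,\xi_m$ are independent standard normals. The function $\beta$ is continuous, $\beta(0)=0$, and $\beta(c/\sqrt{2\log m})\to\tanh c$.

Fix $c>\operatorname{artanh}\varepsilon$. For large $m$, some $\lambda\le c/\sqrt{2\log m}$ has $\beta(\lambda)=\varepsilon$ and gives an exact imputation. By (A1), it has $I(A;Z)\le c^2m/(4\log m)$. This proves (i).

**Step 3 (the overlap coefficient).** For an exact imputation, put $d_a=\mathrm{KL}(P_{Z\mid A=a}\|P_Z)$ and $S=\{a:d_a<(1-\theta)L\}$. If $S$ is nonempty, then $I_S(A;Z)\le\mathbb E_Sd_A<(1-\theta)tR$. So (A5) gives $\pi_S\le e^{-\theta R}$.

For fixed $a$, the function

$$V(x)=\log\frac{p(\mu_1(a)+x)}{p(\mu_1(a)+x\mid a)}=\log\sum_{a'}p(a')\exp\Big(\langle\mu_1(a')-\mu_1(a),x\rangle-\tfrac12\|\mu_1(a')-\mu_1(a)\|^2\Big)$$

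is convex and Lipschitz, with $\mathbb EV(G)=-d_a$ and $\mathbb Ee^{V(G)}=1$. Applying (T5) at the points $0,\frac12,1$ gives

$$\mathrm{ov}(a)\le\int\sqrt{p(z\mid a)p(z)}\,dz=\mathbb Ee^{V(G)/2}\le e^{-d_a/4}.$$

For $a\notin S$, this is the bound in (ii).

**Step 4 (approximate imputation).** Let $s(A)$ be a deterministic substitute with kernel $q$ and error $\varepsilon/8$. Let $\hat A_j$ be the sign of $q_{s(A)}(j,1)-q_{s(A)}(j,-1)$, with $\operatorname{sign}0=1$. Each $j$ with $\hat A_j\ne A_j$ contributes at least $\varepsilon/(2m)$ to $\mathrm{TV}(p_A,q_{s(A)})$. The expected number of such $j$ is thus at most $m/4$, so $\mathbb E\langle A,\hat A\rangle\ge m/2$. By Cauchy–Schwarz and (A3),

$$m^2/4\le m\,\mathbb E\|\mathbb E[A\mid s(A)]\|^2\le2m\,H(s(A)).$$

Hence $\mathcal D_{\varepsilon/8}\ge m/8$. Theorem 1 with $\eta=\delta=\varepsilon/16$ and $N=2m$ gives the rest of (iii). ∎

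### A2.5 Proof of Theorem 4

The proof adapts the tensor-power argument that Krivine (1979) introduced for Grothendieck's inequality; see also Alon & Naor (2006). If $g(\cdot,a)$ is constant, take $\mu_2(\cdot,a)$ to be that constant. Below, $a$ ranges over the other treatments and $a'$ ranges over all treatments.

**Step 1 (factorizing the means).** Let $h_a$ be $g(\cdot,a)$ standardized to have mean $0$ and variance $1$ under $p_a$, and put $M(a,a')=\mathbb E[h_a(U)\mid A=a']$. In $L^2(p)$, where $p$ is the marginal law of $U$, let $\ell_{a'}=p_{a'}/p-1$. Then $\|\ell_{a'}\|\le\varepsilon$ and $\|h_a\|^2\le1/(1-\varepsilon)\le2$. Since $M(a,a)=0$, we have $M(a,a')=\langle h_a,\ell_{a'}-\ell_a\rangle$. The vectors

$$x_a=\tfrac12\big(h_a,\,-\langle h_a,\ell_a\rangle/\varepsilon\big),\qquad w_{a'}=2(\ell_{a'},\varepsilon)$$

of $L^2(p)\oplus\mathbb R$ therefore satisfy $\|x_a\|\le1$, $\|w_{a'}\|\le3\varepsilon$ and $\langle x_a,w_{a'}\rangle=M(a,a')$.

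**Step 2 (inverting the response to a shift).** Let $f_a$ be the same standardization of $Q_a\circ\Phi$. Then $f_a(\xi)$ has the law of $h_a(U)$ given $A=a$. Expansion in normalized Hermite polynomials gives

$$T_a(s):=\mathbb Ef_a(\xi+s)=\sum_{n\ge1}\frac{c_ns^n}{\sqrt{n!}},\qquad\sum_nc_n^2=1,\quad c_1=\rho_a .$$

By Cauchy–Schwarz, $|T_a(s)-\rho_as|\le|s|^2$ for complex $|s|\le1$.

Put $r=\rho^2/4$. If $|y|<r$ and $|s|=\rho/2$, then $|T_a(s)-y-\rho_as|<\rho^2/2\le|\rho_as|$. By Rouché's theorem, $T_a(s)=y$ has exactly one solution $S_a(y)$ in $|s|<\rho/2$, counted with multiplicity. The function $S_a$ is holomorphic, is real on the real axis, and vanishes at $0$. Cauchy's estimate gives

$$S_a(y)=\sum_{n\ge1}b_{a,n}y^n,\qquad b_{a,n}\in\mathbb R,\quad|b_{a,n}|\le(\rho/2)\,r^{-n}.$$

**Step 3 (constructing the model).** Define

$$v_a=\frac2\rho\bigoplus_{n\ge1}b_{a,n}(r/2)^n\,x_a^{\otimes n},\qquad\mu_1(a')=\frac\rho2\bigoplus_{n\ge1}(2/r)^n\,w_{a'}^{\otimes n}.$$

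The $n$th component of $v_a$ has norm at most $2^{-n}$, so $\|v_a\|\le1$. Since $24\varepsilon/\rho^2\le1/2$,

$$\|\mu_1(a')\|\le\frac\rho2\sum_{n\ge1}(24\varepsilon/\rho^2)^n\le\frac{24\varepsilon}\rho .$$

Also $|M(a,a')|\le3\varepsilon<r$, so $\langle v_a,\mu_1(a')\rangle=S_a(M(a,a'))$.

Extend each $v_a$ to a unit vector, using a new coordinate in which $\mu_1$ vanishes. These finitely many vectors span a Euclidean space $\mathbb R^d$. On it, define

$$\mu_2(z,a)=Q_a\big(\Phi(\langle v_a,z\rangle)\big).$$

Given $A=a'$, the projection $\langle v_a,Z\rangle$ has law $\mathcal N(S_a(M(a,a')),1)$. For $a'=a$ its mean is zero, so the model has the true observed law. For every $a'$, the standardized counterfactual mean is $T_a(S_a(M(a,a')))=M(a,a')$, as required. The information bound follows from (A1).

Finally, $\mu_2(\cdot,a)$ takes the same values as $g(\cdot,a)$. If there are only two, their probabilities given $A=a'$ are determined by the mean. Adding $e_y$ then gives the true law of $(A,Y(a))$. ∎
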